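# Linear Growth of Forecast Errors Is the Worst-Case Limit for Real-Time Iterations in Regular Nonlinear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time iteration schemes for nonlinear model predictive control perform a fixed number $r$ of Newton type steps per sample. We determine, up to a constant factor, how fast forecast errors may grow with lead time before this budget becomes insufficient in the worst case.

The data of the problem may jump arbitrarily within a compact convex set. We assume a controllable interior steady state, and a continuous, robustly invariant, uniformly regular infinite horizon solution for all such data. Active sets may change, but active pure state constraints are excluded. We give a scheme that, after one off-line initialization, satisfies all constraints and stays within $O(\varepsilon)$ of the ideal trajectory with perfect foresight. It requires a small $\varepsilon$, a sufficiently long horizon, disturbances of size at most $\varepsilon$, and $m$-step forecast errors of at most $\min\{crm,\varepsilon\rho^m\}$, where $c>0$ and $\rho>1$ are constants. Each step is one banded linear solve, and $r=1$ is allowed.

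Conversely, there are high-dimensional nonconvex problems with fixed regularity constants on which errors of size $3rm$ defeat every controller limited to $r$ rounds of derivative evaluations per sample and to a prescribed total number of evaluations. Exact optimization controls these problems without error.

## 1 Introduction

Nonlinear model predictive control (NMPC) computes its feedback from an optimal control problem that changes at every sampling instant. The real-time iteration scheme does not solve these problems. It makes one Newton type step, applies the resulting control, and shifts its solution guess in time.

Diehl, Findeisen, Allgöwer, Bock and Schlöder [DFA+05] proved nominal stability of this scheme for regulation without inequality constraints. Their essential hypothesis, Assumption 3 of that paper, says that moving the horizon disturbs the optimizer only slightly. They argue that a long horizon ensures this.

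When references, prices or loads vary, a long horizon no longer has this effect. Every new stage brings data unrelated to the current guess, and the forecasts for older stages are revised. Such changes are large, but the largest typically concern the distant future. This raises the question of how much surprise, at which lead time, a fixed iteration budget can absorb.

We show that the deciding quantity is the forecast error divided by the lead time. Exactly solved NMPC tolerates errors that grow exponentially with lead time. Real-time algorithms tolerate linear growth, with a slope proportional to the iteration budget, and in the worst case no more. The speed at which the data themselves vary plays no role.

### 1.1 Discrete Time NMPC with Forecasts

We consider the constrained system

$$x^{k+1}=f(x^k,u^k,p^k)+d^k,\qquad h(x^k,u^k,p^k)\ge 0, \tag{1}$$

with $x^k\in\mathbb R^n$, with $n_h$ inequalities, and with stage cost $L(x,u,p)$. The disturbance $d^k$ is unknown. The data $p^k$ form an arbitrary sequence in a compact convex set $P\ni0$, and $R:=\max_{p\in P}|p|$. Here $|\cdot|$ is the Euclidean norm.

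At time $k$ the controller receives $x^k$ and forecasts $\hat p^k_0,\dots,\hat p^k_N\in P$ with

$$|\hat p^k_m-p^{k+m}|\le e_m\quad(0\le m\le N),\qquad e_0=0,\qquad e_{N+1}:=R. \tag{2}$$

The last convention expresses that nothing is known beyond the horizon.

Predicted states and controls are written $z_i=(s_i,q_i)$. The ideal problem for an initial value $x$ and a sequence $p=(p_0,p_1,\dots)$ is

$$\min\sum_{i\ge0}L(z_i,p_i)\quad\text{s.t.}\quad x-s_0=0,\quad f(z_i,p_i)-s_{i+1}=0,\quad h(z_i,p_i)\ge0 .$$

The sum need not converge, since we use only the Karush-Kuhn-Tucker (KKT) conditions. Let $\lambda_0$, $\lambda_{i+1}$ and $\mu_i\ge0$ be the multipliers of the three constraints. We store slack and multiplier in one variable $v_i=h(z_i,p_i)-\mu_i$ and put $w_i=(\lambda_i,z_i,v_i)$. The left shift of a sequence is denoted by $S$, and $\|w\|_\infty=\sup_i|w_i|$.

The following assumptions involve positive constants $\gamma,B,M$.

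**Assumption 1.** On $\{|z|\le B+1\}\times P$, the first and second $z$-derivatives of $f,h,L$ are bounded by $M$. These derivatives, as well as $f$ and $h$, are $M$-Lipschitz in $(z,p)$ there. At $(z,p)=(0,0)$ we have $f=0$, $\nabla_zL=0$, and $h\ge3\gamma$ componentwise, and the controllability matrix of the linearized system has $n$ singular values of at least $\gamma$.

We call $w^\circ:=(0,0,h(0,0))$ the *rest stage*.

**Assumption 2.** There is a set $X\ni0$, each point of which is joined to $0$ by a polygonal path in $X$ of length at most $B$. For all $x\in X$ and $p\in P^{\mathbb N}$ there is a KKT sequence $w^*(x,p)$ with the following properties.

(a) $\|w^*(x,p)\|_\infty\le B$, the map $w^*$ is continuous in the supremum norms, and $w^*(0,0)=(w^\circ,w^\circ,\dots)$.

(b) The closed ball of radius $\gamma$ around $s_1^*(x,p)$ lies in $X$, and $Sw^*(x,p)=w^*(s_1^*(x,p),Sp)$.

(c) Let $\Gamma$ and $G$ be the Jacobians of the equality and inequality constraints, and $H$ the Hessian of the Lagrangian with respect to $z$, all at $w^*(x,p)$. Let $\mathcal A$ and $\mathcal S$ collect the scalar inequalities with $v^*\le\gamma$ and $v^*\le-\gamma$, respectively. Then, for square summable sequences,

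$$\|\Gamma^T\lambda-G^T\mu\|_2\ge\gamma\|(\lambda,\mu)\|_2\quad\text{if }\mu\text{ is supported in }\mathcal A,\tag{3a}$$

$$\langle z,Hz\rangle\ge\gamma\|z\|_2^2\quad\text{if }\Gamma z=0\text{ and }(Gz)_{\mathcal S}=0.\tag{3b}$$

**Remark:** Part (b) combines robust invariance with the principle of optimality. Part (c) is the uniform version of linear independence and strong second order sufficiency, cf. [SAZ22]. Strict complementarity and convexity are not required, nor is positivity of $L$. Because of (b) and (3a), a constraint on the state alone cannot become active, so such constraints must be softened. The appendix verifies both assumptions for a class of nonlinear plants with input bounds.

### 1.2 Main Results

**Theorem 1.1 (Tolerable Forecast Errors).** *Suppose Assumptions 1 and 2, and let $\kappa<1$ bound the relative inexactness of the Newton type steps, as in (7) below. There are $c,C>0$ and $\rho>1$, depending only on $\gamma,B,M,n,n_h,\kappa$, with the following property. Let $r\ge1$ be an integer, $0<\varepsilon\le c$, $N\ge C\log\big(r(1+R)/\varepsilon\big)$, and*

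$$|d^k|\le\varepsilon\quad(k\ge0),\qquad e_m\le\min\{c\,r\,m,\ \varepsilon\rho^m\}\quad(1\le m\le N+1).\tag{4}$$

*Then for every $x^0\in X$ the scheme of Section 2.2 with $r$ steps per sample, tuned and initialized as in Section 5.2, is well defined. For all $k\ge0$ it satisfies $h(x^k,u^k,p^k)>0$ and*

$$\big|(x^k,u^k)-z^*_k\big(x^0,(p^0,p^1,\dots)\big)\big|\le C\varepsilon .\tag{5}$$

For example, let the forecasts be exact within the horizon. Then one linear solve per sample and a horizon of order $R+\log(1/\varepsilon)$ suffice, even if the data jump across $P$ and the active set changes at every sample.

The bound $\varepsilon\rho^m$ in (4) is of the kind that also appears for exactly solved NMPC [LHQ+22]. The bound $crm$ is due to limited computation, and the next theorem shows that it cannot be removed.

An *oracle controller* learns about $f,h,L$ by querying points $(z,p)$ with $p\in P$. Each query returns the values and the derivatives of all orders. A *round* is a batch of queries chosen before any of them is answered. The controller may be randomized, may make adaptive queries off-line, and has unlimited memory and arithmetic. With exact Newton steps, our scheme uses $r$ rounds per sample.

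**Theorem 1.2 (Intolerable Forecast Errors).** *Let $r,m,N,Q$ be positive integers with $m\le N+1$. There is a family of problems with $n=1$, $n_h=2$ and $R=3rm$ that satisfies Assumptions 1 and 2 with absolute constants $\gamma,B,M$. Each problem comes with a scenario in which $x^0=0$, $d^k=0$, and*

$$e_i=0\quad(i<m),\qquad e_i=3rm\quad(i\ge m).$$

*In these scenarios exactly solved NMPC keeps $x^k=0$ for all $k$. For every oracle controller that uses at most $r$ rounds per sample, and at most $Q$ queries up to time $N+1$ including off-line ones, there is a member of the family on which, with probability at least $0.99$, a constraint is violated or $x^k\to\infty$. The dimensions of $u$ and $p$ are polynomial in $rm$ and $\log Q$.*

Given $r$ and $\varepsilon$, choose $m$ with $3rm\le\varepsilon\rho^m$, and choose $N$ large. These scenarios then meet all hypotheses of Theorem 1.1, except that the slope $cr$ in (4) is replaced by $3r$. The largest slope tolerable on this class of problems is therefore of exact order $r$.

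### 1.3 Organisation of the Paper

Section 2 describes the scheme and relates it to earlier work. Section 3 gives estimates that are uniform in the horizon. Section 4 shows that the optimizer stays in its region of contraction and that it absorbs the data in time. Theorem 1.1 is proved in Section 5 and Theorem 1.2 in Section 6. Section 7 concludes.

## 2 Real-Time Iteration Scheme

We first show why the transition between problems has to be changed.

**Example 2.1 (Failure for Every Horizon and Budget).** Let $f=u_1$ and

$$L=x^2+u_1^2+(u_2-p)^2-\cos(u_2-p),$$

with $P=[0,\pi]$ and perfectly known data $p^k=\pi$. The problem is strongly convex and satisfies both assumptions. With the usual shift, each new stage enters with $u_2=0$ and its true data. Full Newton steps then make $u_2$ alternate between $0$ and $2\pi$. Hence the applied control is wrong by $\pi$ for all $k>N$, whatever $N$ and $r$ are.

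Our remedy is to append each stage in a form that creates no residual. The stage is then deformed into the true one while it travels towards the front of the horizon.

### 2.1 Newton Type Iterations

For $t>0$ define, componentwise,

$$\varphi_t(v)=\begin{cases}t,& v\le0,\\ t+v^2/(4t),&0\le v\le2t,\\ v,&v\ge2t,\end{cases}$$

and let $\varphi_0(v)=\max\{v,0\}$. For scalar arguments we have $\varphi_t\ge t$ and $|\varphi_t-\varphi_{t'}|\le|t-t'|$. For $t>0$ the derivative $\varphi_t'$ lies in $[0,1]$ and is $1/(2t)$-Lipschitz.

The optimizer keeps *working parameters* $\xi=(\tilde x,\tilde p,t,g)$. These are an initial value $\tilde x$ and, for each stage, data $\tilde p_i\in P$, a smoothing parameter $t_i$, and a linear cost term $g_i^Ts_i$. The residual of stage $i$ is

$$F_i(w;\xi)=\begin{pmatrix}f(z_{i-1},\tilde p_{i-1})-s_i\\ \nabla_zL+\partial_zf^T\lambda_{i+1}-\partial_zh^T\big(\varphi_{t_i}(v_i)-v_i\big)+(g_i-\lambda_i,\,0)\\ h-\varphi_{t_i}(v_i)\end{pmatrix}.\tag{6}$$

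Omitted arguments are $(z_i,\tilde p_i)$, and for $i=0$ the first entry is $\tilde x-s_0$. The KKT conditions of the ideal problem read $F(w;x,p,0,0)=0$.

On-line we use the unknowns $w=(w_0,\dots,w_N,\lambda_{N+1})$ and the system with a zero terminal constraint,

$$F^N:=\big(F_0,\dots,F_N,\ f(z_N,\tilde p_N)\big)=0 .$$

Its Jacobian $K=\partial_wF^N$ is block tridiagonal. We identify $w$ with the infinite sequence that continues with $w_{N+1}=(\lambda_{N+1},0,h(0,0))$ and then with rest stages. The parameters $\tilde p,t,g$ are continued by zero.

For positive weights $a_i$ let $\|y\|_a=\sup_i|y_i|/a_i$. Given weights $\omega$, a *Newton type step* is any $\Delta w$ with

$$\|F^N+K\Delta w\|_\omega\le\kappa\|F^N\|_\omega,\qquad s_0+\Delta s_0=\tilde x .\tag{7}$$

The exact Newton step satisfies (7) with $\kappa=0$, and its cost is linear in $N$.

### 2.2 Real-Time Iteration Algorithm with Gradual Transition

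Small constants $\eta,\bar\tau>0$ will be fixed in (13). Put $\theta=1+\eta$. A *profile* is a sequence with

$$0<\tau_i\le\tau_{i+1}\le\min\{\theta\tau_i,\bar\tau\},\qquad r\tau_0\le\bar\tau,\qquad\tau_i=\tau_N\quad(i>N).\tag{8}$$

It determines weights and speed limits

$$\omega_i=\tau_i\min\{1,\theta^{N-i}/r\}\quad(i\le N),\qquad\omega_{N+1}=\omega_N,\qquad\nu_i=\eta r\omega_i .\tag{9}$$

For $r=1$ we simply have $\omega=\tau$. Each sample starts from a pair $(w,\xi)$ with $t_i=\tau_{i+1}$ and $\lambda_{N+1}=0$, and proceeds as follows.

1. **Preparation:** Let $\operatorname{sat}_\nu$ be the projection onto the ball of radius $\nu$. Define $\xi'$ by
$$\tilde x'=x^k,\qquad\tilde p_i'=\tilde p_i+\operatorname{sat}_{\nu_i}(\hat p_i^k-\tilde p_i),\qquad t_i'=\tau_i,\qquad g_i'=\frac{\tau_i}{\tau_{i+1}}\,g_i .\tag{10}$$

2. **Feedback Response:** For $j=1,\dots,r$ make one Newton type step with the parameters $\xi+\frac jr(\xi'-\xi)$. Call the result $w'$ and apply $u^k=q_0'$.

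3. **Transition:** Put $w^+=Sw'$, $\tilde x^+=f(z_0',\tilde p_0')$, $\tilde p^+=S\tilde p'$, $t^+_i=\tau_{i+1}$, and
$$g^+=(g_1',\dots,g_N',\lambda'_{N+1}).$$

For $r=1$ the matrix $K$ can be factorized before $x^k$ is measured.

The last entry of $g^+$ cancels the multiplier of the released terminal constraint, which is the term bounded by hypothesis in [DFA+05]. Indeed, since $h(0,0)\ge2\bar\tau$ by (13), substitution in (6) gives

$$F^N(w^+;\xi^+)=\Big(F_1,\dots,F_N,\ \big(f(z_N',\tilde p_N'),0,0\big),\ 0\Big),\qquad F_i=F_i(w';\xi').\tag{11}$$

Thus the transition shifts the residual and adds nothing to it.

### 2.3 Connection to Existing Approaches

The shift with a zero terminal constraint, and the idea of following the residual through it, come from [DFA+05]. Later analyses admit inequality constraints, but require a short sampling time [ZA10, ZTD21] or sufficiently many iterations [LNK20]. In [LNK18] a large parameter change is subdivided within one sample, so the work grows with the size of the change.

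The closest result is that of Na and Anitescu [NA20]. For equality constrained time-varying problems with exact data, they obtain an exponentially small error with one Newton step per shift by sufficiently many stages. They assume a guess close to the true solution at every future stage. Our scheme produces these guesses itself. Na [Na21] adds a line search and studies convergence of the KKT residuals of the subproblems.

Li, Chen and Li [LCL19] spread gradient steps over a preview window, for unconstrained linear systems with strongly convex costs. Lin et al. [LHQ+22] bound the effect of forecast errors on constrained NMPC when every problem is solved exactly.

Formulations that vary along the horizon have been used with real-time iterations in partial tightening [ZQFD17] and progressive smoothing [RBQD24]. Gradual assimilation of data in a moving window appears in [BS14].

Our tools are known. They are smoothing of complementarity conditions [CM96], inexact Newton steps [DES82], and exponential decay for banded inverses and sensitivities [DMS84, SAZ22]. The lower bound uses random hidden directions that are revealed one round at a time, as in [Nem94, CDHS20].

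## 3 Local Estimates that Are Uniform in the Horizon

In Sections 3 to 5, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\gamma,B,M,n,n_h$. Let $\|\xi\|_a=\max\{|\tilde x|/a_0,\|\tilde p\|_a,\|t\|_a,\|g\|_a\}$.

Consider weights whose neighbouring ratios lie in $[\frac12,2]$, smoothing parameters $t_i\le1$, and arguments with $\|w\|_\infty\le B+1$. By Assumption 1 there is a constant $1\le\Lambda\lesssim1$ such that

$$\|F(w;\xi)-F(w;\xi')\|_a\le\Lambda\|\xi-\xi'\|_a,\quad\text{and likewise for }F^N,\tag{12a}$$

$$\|F^N(w+\Delta w;\xi)-F^N(w;\xi)-K\Delta w\|_a\le\Lambda\|\Delta w\|_a^2\quad\text{if }a_i\le t_i\text{ for }i\le N.\tag{12b}$$

For (12b), note that $F_i$ involves only the stages $i-1,i,i+1$ and has an $O(1/t_i)$-Lipschitz derivative. Its Taylor remainder is therefore $O(a_i^2/t_i)\|\Delta w\|_a^2$.

**Lemma 3.1 (Uniform Invertibility).** *There are $\beta\ge1$, $\theta_*\in(1,2]$ and $0<\sigma\le\min\{1,\gamma/3\}$, depending only on $\gamma,B,M,n,n_h$, with the following properties. Let $\tilde x\in X$, $\tilde p\in P^{\mathbb N}$ and $w^*=w^*(\tilde x,\tilde p)$, and let $a$ have neighbouring ratios in $[1/\theta_*,\theta_*]$.*

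*(i) If $\|w-w^*\|_\infty\le\sigma$, then $\|w-w^*\|_a\le\beta\|F(w;\tilde x,\tilde p,0,0)\|_a$.*

*(ii) Let $N\ge n$, and let $w$ be a finite vector with $\|w-w^*\|_\infty\le\sigma$. Suppose that $0<t_i\le\sigma$ for $i\le N$, and that $|w_i-w^\circ|\le\sigma$ and $|\tilde p_i|\le\sigma$ for $N-n<i\le N$. Then $K$ is invertible and $\|K^{-1}y\|_a\le\beta\|y\|_a$ for all $y$.*

**Proof:** *Step 1: A model operator.* Let $D$ be diagonal with entries in $[0,1]$, equal to $0$ on $\mathcal S$ and to $1$ outside $\mathcal A$. For square summable $y=(\lambda,z,v)$ put $\mu=(D-I)v$ and

$$K_Dy:=\big(\Gamma z,\ Hz+\Gamma^T\lambda-G^T\mu,\ Gz-Dv\big)=:(b_1,b_2,b_3),\qquad b:=\|K_Dy\|_2 .$$

Since $\mu$ is supported in $\mathcal A$, (3a) gives $\|(\lambda,\mu)\|_2\lesssim b+\|z\|_2$. Pairing the second row with $z$ and using $\langle\mu,Dv\rangle\le0$ yields

$$\langle z,Hz\rangle\le\langle b_2,z\rangle-\langle\lambda,b_1\rangle+\langle\mu,b_3\rangle\lesssim b\,(b+\|z\|_2).$$

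By (3a), the operator $(\Gamma,G_{\mathcal S})$ has a right inverse of norm at most $1/\gamma$. As $(Gz)_{\mathcal S}=(b_3)_{\mathcal S}$, we can write $z=z'+z''$ with $z'$ in the kernel of this operator and $\|z''\|_2\le b/\gamma$. Then (3b) gives $\|z'\|_2^2\lesssim b(b+\|z\|_2)$, and hence $\|z\|_2\lesssim b$. Finally, $v=Gz-b_3-\mu$. Altogether $\|y\|_2\lesssim\|K_Dy\|_2$.

*Step 2: The terminal constraint.* In case (ii), truncate $K_D$ to the variables and equations of $F^N$. Property (3b) persists, because a direction satisfying the linearized terminal constraint can be continued by zero.

For (3a) it suffices to find a bounded right inverse of the truncated $(\Gamma,G_{\mathcal A})$. Continue a given right-hand side by zero, solve the infinite system by (3a), and truncate the solution. Only the terminal equation is now violated, by the vector $s_{N+1}$.

In the last $n$ stages we have $|w_i^*-w^\circ|\le2\sigma$ and $|\tilde p_i|\le\sigma$. For small $\sigma$ these stages contain no index of $\mathcal A$, and their controllability matrix has $n$ singular values of at least $\gamma/2$. A trajectory of the linearized system that is supported in these stages and has norm $O(|s_{N+1}|)$ therefore removes the violation. So Step 1 applies to the truncated operator, with another constant in (3a).

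*Step 3: Perturbation.* In case (i) write $F(w;\tilde x,\tilde p,0,0)=\bar K(w-w^*)$. Here $\bar K$ is formed from mean values of the derivatives of the smooth factors and from the difference quotients $D$ of $\varphi_0$. In case (ii) let $\bar K=K$ and $D=\operatorname{diag}\varphi'_{t_i}(v_i)$.

Since $3\sigma\le\gamma$, in both cases $D$ is as required in Step 1. Moreover $\bar K$ is block tridiagonal, and its blocks differ from those of $K_D$ by $O(\sigma)$. For small $\sigma$ we obtain $\|y\|_2\lesssim\|\bar Ky\|_2$.

*Step 4: Weights.* Fix a stage $j$ and let $W=\operatorname{diag}(e^{-\alpha|i-j|})$ with $0<\alpha\le1$. Tridiagonality gives $\|W\bar KW^{-1}-\bar K\|_2\lesssim\alpha$. If $y$ is bounded, then $Wy$ is square summable and

$$\|Wy\|_2\lesssim\|\bar KWy\|_2\lesssim\|W\bar Ky\|_2+\alpha\|Wy\|_2 .$$

Fix $\alpha$ so small that the last term can be absorbed, and put $\theta_*=e^{\alpha/2}$. Since $a_i\le a_j\theta_*^{|i-j|}$,

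$$|y_j|\lesssim\|W\bar Ky\|_2\le a_j\|\bar Ky\|_a\Big(\sum_{i\in\mathbb Z}e^{-\alpha|i|}\Big)^{1/2}.$$

This proves (i). It also proves (ii), because $K$ is square. ∎

**Corollary 3.2 (Sensitivity of the Ideal Solution).** *If the segment $[x,x']$ lies in $X$ and $a$ is as in Lemma 3.1, then*

$$\|w^*(x,p)-w^*(x',p')\|_a\le\beta\Lambda\max\{|x-x'|/a_0,\ \|p-p'\|_a\}.$$

**Proof:** By continuity, the segment from $(x,p)$ to $(x',p')$ can be divided so that consecutive solutions have distance at most $\sigma$. Apply Lemma 3.1(i) and (12a) on each piece and add the results. ∎

We now fix the constants of the scheme:

$$\bar\kappa=\frac{1+\kappa}2,\qquad\delta=\frac{1-\kappa}{8\beta^2\Lambda},\qquad\eta=\min\Big\{\theta_*-1,\frac{(1-\kappa)\delta}{4\Lambda}\Big\},\qquad\bar\tau=\frac{\sigma}{10\cdot2^n\beta^2\Lambda^2}.\tag{13}$$

They satisfy $2\beta\delta\le\frac14$ and $\theta\bar\kappa\delta+\Lambda\eta\le\delta$. The neighbouring ratios of $\tau$ and $\omega$ lie in $[1/\theta,\theta]$, so both may serve as weights in Lemma 3.1.

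## 4 Contractivity of the Real-Time Iterations

Throughout this section $N\ge n$, and $\tau$ is a profile as in (8).

### 4.1 An Invariant Set of Optimizer States

**Definition 4.1 ($\Xi$).** The set $\Xi$ consists of the pairs $(w,\xi)$ with

1. $\tilde x\in X$ and $\lambda_{N+1}=0$, and $\tilde p_i\in P$, $t_i=\tau_{i+1}$, $|g_i|\le\tau_{i+1}$ for $i\le N$;
2. $\|w-w^*(\tilde x,\tilde p)\|_\infty\le\sigma$ and $\|F^N(w;\xi)\|_\omega\le\theta\bar\kappa\delta$;
3. $|w_{N-l}-w^\circ|\le2^l\bar\tau$ and $|\tilde p_{N-l}|\le2^l\bar\tau$ for $0\le l<n$.

The next lemma holds for arbitrary forecasts in $P$.

**Lemma 4.1 (Invariance).** *Let $(w,\xi)\in\Xi$, $|x^k-\tilde x|\le\nu_0$ and $[\tilde x,x^k]\subset X$. Then the $r$ steps are well defined, $s_0'=x^k$, and*

$$\|F^N(w';\xi')\|_\omega\le\bar\kappa\delta,\qquad\|w'-w^*(x^k,\tilde p')\|_\tau\le4\beta\Lambda .\tag{14}$$

*Moreover $(w^+,\xi^+)\in\Xi$, and the ball of radius $\gamma/2$ around $\tilde x^+$ lies in $X$.*

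**Proof:** Let $\xi^j=\xi+\frac jr(\xi'-\xi)$, and let $w^j$ be the iterate after $j$ steps. Let $w^{*j}$ be the ideal solution for the initial value and data in $\xi^j$. Since $\tau_{i+1}-\tau_i\le\eta\tau_i\le\nu_i$, (10) gives $\|\xi^{j+1}-\xi^j\|_\omega\le\eta$. We prove by induction that

$$\|F^N(w^j;\xi^j)\|_\omega\le\theta\bar\kappa\delta,\qquad\|w^j-w^{*j}\|_\infty\le\sigma,\qquad\|w^j-w^0\|_\omega\le j/4.\tag{15}$$

This holds for $j=0$.

*Step 1: Consequences of (15).* We have $r\omega_{N+1}=\tau_N$ and $r\omega_{N-l}\le2^l\bar\tau$. Hence $|\lambda_{N+1}^j|\le\tau_N$. For $l<n$, the distance $|w^j_{N-l}-w^\circ|$ is at most $2^{l+1}\bar\tau\le\sigma$. The working data of that stage obey the same bound throughout the sample.

The only possibly nonzero entry of the infinite residual $F(w^j;\xi^j)$ that is not part of $F^N$ is $-\lambda^j_{N+1}$. Thus $\|F(w^j;\xi^j)\|_\tau\le2$. By (12a), replacing $t$ and $g$ by zero changes this by at most $2\Lambda$. Lemma 3.1(i) therefore improves the distance in (15) to

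$$\|w^j-w^{*j}\|_\tau\le4\beta\Lambda.\tag{16}$$

*Step 2: One Newton type step.* Let $j<r$. By (16) and Corollary 3.2 with constant weights, $\|w^j-w^{*(j+1)}\|_\infty\le5\beta\Lambda\bar\tau$. So Lemma 3.1(ii) applies at $(w^j,\xi^{j+1})$. The residual there has norm

$$b:=\|F^N(w^j;\xi^{j+1})\|_\omega\le\theta\bar\kappa\delta+\Lambda\eta\le\delta .$$

By (7), $\|\Delta w\|_\omega\le2\beta b\le\frac14$. In particular $\|w^{j+1}-w^{*(j+1)}\|_\infty\le6\beta\Lambda\bar\tau\le\sigma$. Since $t_i\ge\tau_i\ge\omega_i$, (12b) yields

$$\|F^N(w^{j+1};\xi^{j+1})\|_\omega\le\kappa b+4\beta^2\Lambda b^2\le\bar\kappa b.\tag{17}$$

This completes the induction. The last instances of (16) and (17) give (14).

*Step 3: The transition.* By (11) and $\omega_{i+1}\le\theta\omega_i$, the new residual has norm at most $\theta\bar\kappa\delta$. The bounds on $g^+$ and on the last $n$ stages follow from (10) and Step 1.

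Let $s^*=s_1^*(x^k,\tilde p')$. The vector $\tilde x^+-s_1'$ is part of the residual, so (14) gives

$$|\tilde x^+-s^*|\le5\beta\Lambda\bar\tau\le\gamma/2 .$$

By Assumption 2(b), the ball of radius $\gamma/2$ around $\tilde x^+$ lies in $X$, and $w^+$ is within $4\beta\Lambda\bar\tau$ of $w^*(s^*,\tilde p^+)$. Corollary 3.2 finally gives

$$\|w^+-w^*(\tilde x^+,\tilde p^+)\|_\infty\le9\beta^2\Lambda^2\bar\tau\le\sigma. \qquad∎$$

### 4.2 Arrival of the Working Data

The forecasts may move much faster than the working data can follow. Nevertheless the working data reach the true value in time. Let

$$T_m=\nu_0+\dots+\nu_{m-1},\qquad T_0=0,$$

be the distance they can cover during the last $m$ samples before a stage is executed.

**Lemma 4.2 (Pursuit of the Forecasts).** *Suppose that $e_m\le T_m/4$ for $1\le m\le N+1$, and that initially $|\tilde p_i-p^i|\le T_{i+1}/2$ for $i\le N$. Then at every time $k$*

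$$|\tilde p_i'-p^{k+i}|\le T_i/2\qquad(0\le i\le N).$$

*In particular $\tilde p_0'=p^k$.*

**Proof:** Abbreviate $p=p^{k+i}$ and $\hat p=\hat p^k_i$. Update (10) moves a point $y$ from $\tilde p_i$ towards $\hat p$ at unit speed, until it arrives or has covered the distance $\nu_i$.

Whenever $|y-p|>2e_i$, the angle between $\hat p-y$ and $p-y$ is at most $30^\circ$, so $|y-p|$ decreases at a rate of at least $\frac12$. If the point arrives, its error is at most $e_i$. Hence

$$|\tilde p_i'-p|\le\max\{|\tilde p_i-p|-\nu_i/2,\ 2e_i\}\le T_i/2 .$$

After the shift, stage $i<N$ again has error at most $T_{i+1}/2$. The new last stage has error at most $R=e_{N+1}\le T_{N+1}/4$. The claim follows by induction on $k$. ∎

## 5 Closed Loop Behaviour of the Real-Time Iteration Scheme

### 5.1 Feasibility and Tracking

**Theorem 5.1 (Tracking for a Given Profile).** *Suppose Assumptions 1 and 2, $N\ge n$, (8), and the hypotheses of Lemma 4.2. Let the scheme start in $\Xi$ with $\tilde x=x^0$, and let $|d^k|\le\nu_0$ for all $k$. Then the optimizer state remains in $\Xi$. With $p=(p^0,p^1,\dots)$, we have for all $k$*

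$$h(x^k,u^k,p^k)>0,\qquad|(x^k,u^k)-z_k^*(x^0,p)|\lesssim r\tau_0 .$$

**Proof:** Suppose that Lemma 4.1 applies at time $k$, as it does for $k=0$. By Lemma 4.2, $\tilde x^+=f(x^k,u^k,p^k)$. Therefore $|x^{k+1}-\tilde x^+|\le\nu_0\le\gamma/2$, and Lemma 4.1 applies at time $k+1$.

The last entry of $F_0$ and (14) give, componentwise,

$$h(x^k,u^k,p^k)\ge\varphi_{\tau_0}(v_0')-\delta\omega_0\ge(1-\delta)\tau_0>0 .$$

Let $y^k=w^*(x^k,S^kp)$ be the ideal solution from the current state with the true data. We have $T_i\le r\tau_0\theta^i$. Lemma 4.2 and $R\le T_{N+1}/4$ then show that $|\tilde p_i'-p^{k+i}|\le r\tau_0\theta^i$ for all $i\ge0$. Corollary 3.2 with $a_i=\theta^i$, together with (14), gives

$$|w_i'-y_i^k|\le5\beta\Lambda r\tau_0\theta^i .\tag{18}$$

Take $i=1$ and add $|d^k|$ and $|\tilde x^+-s_1'|$. This yields

$$|x^{k+1}-s_1^*(x^k,S^kp)|\le13\beta\Lambda r\tau_0\le\gamma .$$

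By Assumption 2(b) and Corollary 3.2 with $a_i=\theta_*^{-i}$,

$$|y_i^{k+1}-y_{i+1}^k|\le13\beta^2\Lambda^2r\tau_0\,\theta_*^{-i}.$$

Consequently

$$|y_0^k-y_k^0|\le\sum_{j=0}^{k-1}|y^{j+1}_{k-j-1}-y^j_{k-j}|\le\frac{13\beta^2\Lambda^2}{1-1/\theta_*}\,r\tau_0 .$$

Together with (18) for $i=0$, this proves the theorem. ∎

### 5.2 Proof of Theorem 1.1

*Step 1: Tuning.* Put

$$c=\frac{\eta\bar\tau}{32},\qquad\rho=\theta^{1/4},\qquad\tau_0=\frac{32\varepsilon}{\eta r},\qquad\tau_i=\min\{\bar\tau,\tau_0\theta^i\}\quad(i\le N).$$

Then (8) holds. Below, "$N$ large" refers to finitely many inequalities, each of which follows from $N\ge C\log(r(1+R)/\varepsilon)$ for a suitable $C$. In particular $N\ge4n$, $\theta^{N/2}\ge r$ and $\tau_N=\bar\tau$.

For $i\le N/2$ we now have $\nu_i=\eta r\tau_i$, so $\nu_0=32\varepsilon\ge|d^k|$. Let $1\le m\le N+1$. There are at least $m/4$ indices with $\lfloor m/4\rfloor\le i\le\lfloor(m-1)/2\rfloor$, and none exceeds $N/2$. Their contribution to $T_m$ is at least

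$$\frac{\eta rm}4\,\tau_{\lfloor m/4\rfloor}\ge4m\min\{cr,\varepsilon\rho^m\}\ge4e_m .$$

Thus $e_m\le T_m/4$. The case $m=N+1$ even shows that $R\le T_{\lfloor N/2\rfloor+1}/4$.

*Step 2: Initial parameters.* Let $\tilde x=x^0$, $t_i=\tau_{i+1}$ and $g=0$. Let $\tilde p_i=\hat p_i^0$ for $i\le N/2$, and $\tilde p_i=0$ otherwise. By Step 1, all hypotheses of Lemma 4.2 hold.

*Step 3: Initial guess.* Let $w^*=w^*(x^0,\tilde p)$. We apply Corollary 3.2 with weights proportional to $\theta_*^{-i}$, first along the path from $0$ to $x^0$ and then to the data. This gives

$$|w_i^*-w^\circ|\le\beta\Lambda(B+R)\,\theta_*^{N/2-i}.$$

Put $a_i=\bar\tau\min\{1,\theta_*^{3N/4-i}\}$. For $N$ large, $|w_i^*-w^\circ|\le a_i$ whenever $i\ge3N/4$. Smoothing has no effect in these stages, since there $v_i^*\ge2\bar\tau$. The truncation $w(0)$ of $w^*$ therefore satisfies $\|F^N(w(0);\xi)\|_a\le\Lambda$.

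Consider the differential equation

$$\dot w(s)=-K(w(s))^{-1}F^N(w(0);\xi),\qquad0\le s\le1 .$$

As long as Lemma 3.1(ii) applies, $\|w(s)-w(0)\|_a\le\beta\Lambda$. Hence $\|w(s)-w^*\|_\infty\le2\beta\Lambda\bar\tau<\sigma$, and

$$|w_i(s)-w^\circ|\le2\beta\Lambda\bar\tau\,\theta_*^{\,n-N/4}\qquad(i>N-n).$$

For $N$ large, the right-hand side is at most $\bar\tau\min\{1,\bar\kappa\delta/(Mr)\}$. So the solution stays strictly inside the region of Lemma 3.1(ii) and exists up to $s=1$, where $F^N(w(1);\xi)=0$.

We now replace $\lambda_{N+1}$ by zero. This creates a residual only in stage $N$, of size at most $\bar\kappa\delta\bar\tau/r=\bar\kappa\delta\omega_N$. The resulting pair lies in $\Xi$, and it is our initialization. If $x^0=0$ and the first forecasts vanish, it consists of rest stages and needs no computation.

Theorem 5.1 now applies, and $r\tau_0=32\varepsilon/\eta$ gives (5). ∎

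### 5.3 Nominal Stability

In the regulation setting of [DFA+05] we obtain exact convergence. The result includes inequality constraints, holds for every $\kappa<1$, and needs no hypothesis on the terminal multipliers that arise along the iterations.

**Corollary 5.2 (Nominal Stability).** *Suppose Assumptions 1 and 2 with $P=\{0\}$. Let $d^k=0$, $r=1$ and $N\ge n$, and let the profile be constant. Start from $(w^0,\xi^0)\in\Xi$ with $\tilde x=x^0$. Then all constraints hold, and*

$$|(x^k,u^k)-z_k^0|\le\frac{2\beta}{1-\bar\kappa}\,\bar\kappa^{\max\{0,k-N\}}\,\|F^N(w^0;\xi^0)\|_\infty ,$$

*where $z_k^0=0$ for $k>N$. In particular $(x^k,u^k)\to0$ geometrically.*

**Proof:** Theorem 5.1 applies, and $\xi'=\xi$ in every sample. The weights are constant. By (11) and (17), the residual therefore contracts by $\bar\kappa$ per sample, and the step at time $j$ has norm at most $2\beta\bar\kappa^j\|F^N(w^0;\xi^0)\|_\infty$. The state and control executed at time $k$ start from $z_k^0$ and are changed only by the steps at times $\max\{0,k-N\},\dots,k$. ∎

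## 6 A Limit for All Real-Time Algorithms

We now prove Theorem 1.2. The optimal control will lie on a curve that can be explored by only a bounded length per round.

### 6.1 The Family of Problems

Let $R=3rm$, let $\ell=\lceil2R^2\log(100(Q+1))\rceil$, and let $P$ be the ball of radius $R$ in $\mathbb R^\ell$. The family is indexed by unit vectors $a,b_1,\dots,b_R\in\mathbb R^\ell$.

Fix two smooth functions with values in $[0,1]$. The function $\psi$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-\frac34,\frac34]$. The function $\chi$ is nondecreasing on $[0,\infty)$, equals the identity near $0$, and equals $1$ on $[\frac14,\infty)$.

The state is scalar. The control is $u=(u_0,y)$, with $u_0\in\mathbb R$ and $y=(y_1,\dots,y_R)\in(\mathbb R^\ell)^R$. Define

$$Y(t)=\big(\psi(t-j-1)\,b_j\big)_{j=1}^R,\qquad\Phi=\chi\big(|y-Y(\langle a,p\rangle)|^2\big),\qquad\zeta=(x-1)^2+1-u_0,$$

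$$f=2x+u_0+\zeta\Phi,\qquad L=x^2+u_0^2+(1+\zeta)\Phi,\qquad h=(1-u_0,\ 1+u_0).$$

**Lemma 6.1 (Regularity of the Family).** *Assumptions 1 and 2 hold with $X=[-\frac14,\frac14]$, $\gamma=\frac1{10}$, $B=4$ and an absolute constant $M$. The sequence $w^*$ is the global minimizer.*

**Proof:** At most two blocks of $Y(t)$ are nonzero. Hence $|Y|\le\sqrt2$, and the derivatives of $\Phi$ up to order three have absolutely bounded operator norms. Together with $Y(0)=0$ this gives Assumption 1.

Let $\vartheta=(3-\sqrt5)/2$. In stage $i$ take

$$s_i=\vartheta^ix,\qquad u_0=(\vartheta-2)s_i,\qquad y=Y(\langle a,p_i\rangle),\qquad\lambda_i=(4+2\sqrt5)s_i,\qquad\mu_i=0 .$$

Here $\Phi$ and its gradient vanish, and the remaining variables solve the scalar linear-quadratic problem. So this is a KKT sequence. We have $|s_1|<0.1$, $|u_0|<0.41$ and $|\lambda_{i+1}|<1$. Properties (a) and (b) follow directly, and $\mathcal A$ is empty.

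The operator $\Gamma$ has a right inverse of norm at most $3$, obtained by using only $s_0$ and the scalar controls. This gives (3a).

For $|u_0|\le1$ we have $\zeta\ge0$, so the coefficient $1+(1+\lambda_{i+1})\zeta$ of $\Phi$ in the Lagrangian is at least $1$. Thus $H\succeq2I$, which gives (3b). For the same reason our sequence minimizes every stage of the Lagrangian over $|u_0|\le1$. Summing over the stages shows global optimality, since every trajectory of finite cost tends to zero. ∎

### 6.2 Proof of Theorem 1.2

Let $k_0=N+1$, $p^{k_0}=Ra$, and $p^k=0$ otherwise. The forecast of $p^{k_0}$ is zero at lead times of at least $m$ and exact at shorter ones. All other forecasts are exact. Exactly solved NMPC applies $u_0=0$ and $y=Y(\langle a,p^k\rangle)$, and so keeps $x^k=0$.

Suppose instead that $\Phi=1$ at time $k_0$. Then $x^{k_0+1}=(x^{k_0})^2+2\ge2$. Every feasible control gives $f-1\ge2(x-1)$, so afterwards a constraint is violated or $x^k\to\infty$. It remains to show that $\Phi=1$ at time $k_0$ with probability at least $0.99$.

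Draw $a,b_1,\dots,b_R$ independently and uniformly. The states measured up to time $k_0$ reveal nothing about these vectors, because $Y(0)=0$. The vector $a$ is announced at time $k_0-m+1$, which leaves at most $rm$ rounds.

For a query put $t=\langle a,p\rangle$, and let $j$ be the least integer with $|t-j-1|\le\frac12$. We run the controller against the following simulated oracle.

- Before the announcement, it answers as if $Y\equiv0$.
- In round $l+1$ after the announcement, where $l\ge0$, it answers truthfully if $j\le l$, and as if $\Phi\equiv1$ if $j>l$.

If $j\le l$, then $t\le l+\frac32$, and near $t$ the curve $Y$ involves only $b_1,\dots,b_{l+1}$. By induction, the queries of round $l+1$ depend only on $a,b_1,\dots,b_l$ and the random choices of the controller.

A uniform unit vector has inner product at least $1/R$ with a fixed unit vector with probability at most $\epsilon_0:=\exp(-\ell/(2R^2))$, by [Bal97, Lemma 2.2]. We use this bound in three places.

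1. Before the announcement, an answer can be wrong only if $\langle a,p\rangle\ge\frac54$. The query is independent of $a$ and $|p|\le R$, so this has probability at most $\epsilon_0$.

2. In round $l+1$, an answer can be wrong only if $j>l$ and $|y-Y(t)|\le\frac12$. Block $j$ of $Y(t)$ equals $b_j$. Hence $|y_j-b_j|\le\frac12$, and $\langle b_j,y_j/|y_j|\rangle\ge\sqrt3/2>1/R$. Given the information that determines the query, $b_j$ is still uniform. The probability is again at most $\epsilon_0$.

3. The control at time $k_0$ depends on no $b_j$ with $j>rm$. For the true data, $t=R$ and $j=R-1>rm$. As in the second case, $\Phi\ne1$ has probability at most $\epsilon_0$.

With probability at least $1-(Q+1)\epsilon_0\ge0.99$, none of these events occurs. The simulated run then coincides with the true run, and $\Phi=1$ at time $k_0$. Averaging over the hidden vectors yields a fixed member of the family with the same probability bound. ∎

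### 6.3 Discussion

With $m=N+1$, Theorem 1.2 shows that even exact forecasts require a horizon of order at least $R/r$ in the worst case. For exact optimization, Corollary 3.2 shows that a preview logarithmic in $R$ is enough. A real-time scheme needs the additional stages as computing time, and in the product $rN$ one factor can be traded for the other.

The lower bound is a worst-case statement about the class defined by Assumptions 1 and 2. It uses nonconvexity, high dimension and oracle access, and it does not exclude better results for convex, low-dimensional or explicitly solvable problems.

The upper bound needs regularity for all data in $P$, including the intermediate values visited by the working data. Its constants are conservative. In particular, $\rho$ may be much closer to one than the rate available to exact NMPC.

## 7 Summary and Conclusions

We have modified the transition of the real-time iteration scheme so that moving the horizon creates no residual. The terminal multiplier, the new data and the smoothing of the constraints are worked off while a stage moves to the front.

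For uniformly regular problems, long horizons and small disturbances, $r$ linear solves per sample then give exact constraint satisfaction and track the ideal infinite horizon trajectory, however fast the data vary. Besides an exponential bound of the kind needed for exact NMPC, the forecast errors must grow at most linearly with lead time, with a slope of order $r$. In the worst case no oracle controller improves this slope by more than a constant factor.

## Appendix: A Class of Problems Satisfying the Assumptions

The following conditions concern a single stage. They allow any pattern of active bounds, including weakly active ones.

**Proposition A.1 (Contracting Plants with Input Bounds).** *Let $f$ and $L$ be three times continuously differentiable, with $f=0$, $\nabla_zL=0$ and a controllable linearization at $(z,p)=(0,0)$. Let $h$ consist of the bounds of a compact box $U$ of controls with $0$ in its interior. Let $X\ni0$ be compact and convex, with $f(X\times U\times P)\subset\operatorname{int}X$. Suppose that on $X\times U\times P$, for some $\gamma_0>0$,*

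$$\|\partial_xf\|\le\alpha_0<1,\qquad|\nabla_xL|\le L_0,\qquad\nabla_z^2(L+\lambda^Tf)\succeq\gamma_0I\quad\text{for all }|\lambda|\le\frac{L_0}{1-\alpha_0}.$$

*Then Assumptions 1 and 2 hold with suitable constants.*

**Proof:** Hidden constants now depend on the data of the proposition. The finite horizon problems with a free terminal state have minimizers. By the adjoint recursion, their multipliers satisfy $|\lambda_i|\le L_0/(1-\alpha_0)$. A diagonal subsequence converges to a bounded infinite KKT sequence with states in $X$ and the same bound on $\lambda_i$.

Take two such sequences, for $(x,p)$ and $(x',p')$. Denote their differences by $\Delta$, and put $e=\max\{|x-x'|,\|p-p'\|_\infty\}$. Strong convexity of $L+\lambda^Tf$ in $z$ and monotonicity of the normal cone of $U$ give

$$\gamma_0|\Delta z_i|^2\le\langle\Delta\lambda_i,\Delta s_i\rangle-\langle\Delta\lambda_{i+1},\Delta s_{i+1}\rangle+O(e)\big(|\Delta z_i|+|\Delta\lambda_{i+1}|\big).$$

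The adjoint recursion gives

$$|\Delta\lambda_i|\le\alpha_0|\Delta\lambda_{i+1}|+O(|\Delta z_i|+e).$$

Fix $j$, let $W_i=\exp(-\alpha|i-j|)$, and put $\bar e=e\,(\sum_iW_i^2)^{1/2}$. For all small $\alpha$, the second inequality implies $\|W\Delta\lambda\|_2\lesssim\|W\Delta z\|_2+\bar e$. Multiplying the first by $W_i^2$ and summing by parts then yields

$$\|W\Delta z\|_2^2\lesssim\alpha\|W\Delta z\|_2^2+\bar e\,\big(\|W\Delta z\|_2+\bar e\big).$$

For a fixed small $\alpha$ we obtain $|\Delta z_j|+|\Delta\lambda_j|\lesssim e$, uniformly in $j$.

The multipliers of the bounds are the positive and negative parts of $\nabla_u(L+\lambda_{i+1}^Tf)$, so they obey the same estimate. The KKT sequence with the stated bounds is therefore unique and Lipschitz continuous in $(x,p)$. This gives (a) and (b).

Property (3b) follows from $H\succeq\gamma_0I$. For small $\gamma$, the set $\mathcal A$ contains at most one bound for each scalar control. A bounded right inverse of $(\Gamma,G_{\mathcal A})$ is obtained by choosing the controls to match these rows and then solving the contracting state recursion. This gives (3a).

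Assumption 1 follows from smoothness, compactness and the conditions at the origin. ∎
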